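# Beyond Spheres: Coresets for Fitting Generic and Quasianalytic Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study fitting a copy of a fixed closed hypersurface $K\subset\mathbb R^d$ to $n$ points under the sum of Euclidean distances. For an open and dense set of smooth shapes, every input has an $\varepsilon$-coreset of size $O(\varepsilon^{-2})$ if the radius (scale) of the copy is fixed, and $O(\varepsilon^{-2}\log n)$ if it is free. This holds in every dimension without rotations, and in dimensions two and three with rotations. With a free radius, the factor $\log n$ is necessary for every shape. Exceptional shapes exist, and we determine how much regularity excludes them: in every dimension, all shapes in a strongly log-convex Denjoy–Carleman class have such coresets if and only if the class is quasianalytic. Every other such class contains convex shapes, arbitrarily close to the sphere, for which some inputs of every size cannot be compressed at all when rotations are allowed. The constants depend on $K$ and are not explicit.

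**Keywords:** shape fitting; coresets; sensitivity sampling; transversality; quasianalytic classes

## 1. Introduction

A sensor that tracks an object returns a cloud of points, and the object is located by fitting a model of its surface to that cloud. Epstein and Feldman [1] did this for a falling ball, by exhaustive search on a small weighted subset of the points. They left open the extension to other shapes and the question of lower bounds. Here we ask which smooth objects admit such a subset.

A *shape* is a compact embedded hypersurface $K\subset\mathbb R^d$, $d\ge2$, without boundary and of class at least $C^2$. Fix $\mathcal O=\{I\}$ (*no rotations*) or $\mathcal O=SO(d)$ (*rotations*). A *copy* of $K$ is a set $S=x+rAK$ with center $x\in\mathbb R^d$, radius $r>0$ and $A\in\mathcal O$. Its cost on a multiset $P$ of $n\ge2$ points is

$$\operatorname{cost}(P,S)=\sum_{p\in P}\operatorname{dist}(p,S).\tag{1}$$

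The radius is either *fixed* at $r=1$ or *free*. The median-sphere problem of [1] is the case of a sphere with a free radius.

One cannot simply replace $K$ by a nearby algebraic surface. A coreset must have small *relative* error even for copies that fit almost perfectly, and we show that an arbitrarily small smooth change of the sphere can destroy this property.

### 1.1. Related Work

#### 1.1.1. Spheres and Other Linearizable Shapes

Agarwal, Har-Peled and Varadarajan [2] treat the maximum distance for shapes whose equations become linear after a polynomial lifting. Har-Peled [3] gives linear-time approximation schemes for the sum of distances to such shapes.

Varadarajan and Xiao [4] convert coresets for the maximum into coresets for the sum, using sensitivity sampling [5,6]. See Xiao [7] for circles, including a logarithmic lower bound. The sphere coreset of [1] follows this route and has size $O(d^2\varepsilon^{-2}\log^2n)$. For curved shapes these results rely on a finite-dimensional lifting, which a typical smooth shape does not have.

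#### 1.1.2. Nonlinear Models and Registration

Rajmohan and Roosta [8] develop importance sampling for nonlinear models with additive error. Koide et al. [9] preserve the quadratic approximation of a registration cost at a single pose. We know of no published relative-error coreset, valid for all inputs and all poses, for general non-algebraic shapes.

#### 1.1.3. Sources of the Techniques

Our sampling algorithm combines the symmetrization argument of Kane et al. [10] with iterative refinement as in Cohen et al. [11]. The ring decomposition is Chen's [12]. We use maximal minors as in Goreinov and Tyrtyshnikov [13], and Tougeron's argument for infinite codimension [14].

The quasianalytic case uses Hironaka's formal division (see [15]) and a normalization of coefficients due to Denef and van den Dries [16]. Binyamini and Novikov [17] prove uniform division estimates for analytic families. Weierstrass division generally fails in quasianalytic classes [18], so we first reduce to formal series.

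### 1.2. Coreset Definition

**Definition 1** (Coreset). An *$\varepsilon$-coreset* of $P$ is a subset $C\subseteq P$ with positive weights $w$ such that, for every copy $S$,

$$\Big|\sum_{p\in C}w(p)\operatorname{dist}(p,S)-\operatorname{cost}(P,S)\Big|\le\varepsilon\operatorname{cost}(P,S).$$

A shape is *compressible* if, for all $\varepsilon\in(0,1)$, every multiset of $n$ points in $\mathbb R^d$ has an $\varepsilon$-coreset of size $O(\varepsilon^{-2})$ for a fixed radius and of size $O(\varepsilon^{-2}\log n)$ for a free radius. The constants depend only on the shape.

### 1.3. Our Main Contribution

**Theorem 1** (Generic shapes). *Assume that there are no rotations, or that $d\le3$. There is an integer $k_0=k_0(d)$ with the following property. For every closed $(d-1)$-manifold $N$ and $k_0\le k\le\infty$, an open and dense set of the $C^k$ embeddings $N\to\mathbb R^d$ have a compressible image.*

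To say when there are no exceptions, let $M=(M_j)_{j\ge0}$ satisfy $M_0=1\le M_1$, with $M_j/j!$ log-convex. A smooth function belongs to the Denjoy–Carleman class $C^M$ if locally $|\partial^\alpha f|\le B^{|\alpha|+1}M_{|\alpha|}$ for some $B$ and all $\alpha$. A shape is of class $C^M$ if it is locally the zero set of such a function with nonzero gradient.

The class is *quasianalytic* if $\sum_jM_j/M_{j+1}=\infty$. The analytic class $M_j=j!$ and the larger class $M_j=j!\log^j(j+e)$ are quasianalytic, while the class $M_j=(j!)^2$ is not.

**Theorem 2** (Regularity threshold). *Let $d\ge2$, with or without rotations.*

*(a) If $C^M$ is quasianalytic, every shape of class $C^M$ is compressible.*

*(b) Otherwise there is a shape of class $C^M$ for which, for every $n$, some set of $n$ points has no $\varepsilon$-coreset of fewer than $n$ points for any $\varepsilon<1$, even with a fixed radius. With rotations, this shape can be convex and arbitrarily $C^\infty$-close to the sphere.*

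**Theorem 3** (The logarithm is necessary). *For every shape and a free radius, some multisets of at most $n$ points require $\frac12$-coresets of size $\Omega(\log n)$.*

We also give a randomized construction. It makes a near-linear number of calls to a test that involves only $O(1)$ points. For a free radius, its output is larger than the existence bound by a factor $O(\log\log n)$.

### 1.4. Overview

Section 2 reduces compressibility to a covering condition and gives the algorithms. Section 3 verifies this condition for both kinds of shapes and proves the lower bounds. Section 4 treats tracking over time, and Section 5 lists open problems.

## 2. Methods

### 2.1. Notation

We assume that $K$ lies in the unit ball, and write $\varphi$ for the signed distance to $K$, defined near $K$. The notation $a\lesssim b$ means $a=O(b)$. Hidden constants never depend on the input points or on the multipliers introduced below.

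Let $G$ be the group of maps $\theta p=\sigma Ap+y$ with $\sigma>0$ and $A\in\mathcal O$, and put

$$g_K(p,\theta)=\operatorname{dist}(\theta p,K).$$

The copies are the sets $S=\theta^{-1}K$, and $\operatorname{dist}(p,S)=g_K(p,\theta)/\sigma$.

### 2.2. Bounded Entropy

Let $g:X\times\Theta\to[0,\infty)$ be a cost function on points and queries. For a finite $P\subset X$ and positive *multipliers* $\lambda_p$, let

$$\mathcal V(P,\lambda)=\{(\mu\lambda_pg(p,\theta))_{p\in P}:\theta\in\Theta,\ \mu>0\}\cap[0,1]^P.$$

Distances between these vectors are in the maximum norm. If a point is repeated, only its largest multiplier matters.

**Definition 2.** The function $g$ has *bounded entropy* if there is an integer $D$ such that every $\mathcal V(P,\lambda)$ is covered by $(2/\tau)^D$ balls of radius $\tau$, for all $\tau\in(0,1)$.

We use three elementary facts.

- A positive factor that depends only on $\theta$ is irrelevant.
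- Covering bounds add when $\Theta$ is split, and multiply when $P$ is split.
- The vectors in $[0,1]^P$ that lie, up to signs of coordinates, within $O(\tau)$ of a given subspace of dimension $O(1)$ are covered by $\tau^{-O(1)}$ balls of radius $O(\tau)$. So it suffices to exhibit $\tau^{-O(1)}$ such subspaces for every small $\tau$.

A *scaled matrix* of a real function $f(p,\theta)$ is a finite matrix $(\lambda_i\mu_jf(p_i,\theta_j))$ with $\lambda_i,\mu_j>0$ and all entries in $[-1,1]$.

**Definition 3.** The function $f$ has *low rank at* $(p_0,\theta_0)$ if there are a neighborhood $U\times U'$ and $\gamma>0$ with the following property. Every scaled matrix whose points lie in $U$, and whose queries lie in a subset of $U'$ of diameter at most $\eta$, is entrywise within $O(\eta^\gamma)$ of a matrix of rank $O(1)$.

For example, a Lipschitz function has low rank wherever it is nonzero, because there $f(p,\theta_j)=(1+O(\eta))f(p,\theta_1)$.

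**Lemma 1.** *Let $X$ and $\Theta$ be compact subsets of Euclidean spaces. Suppose that near each point of $X\times\Theta$ we have $g=|f|$ for some $f$ of low rank at that point. Then $g$ has bounded entropy.*

**Proof.** Split $X$ and $\Theta$ into $O(1)$ pieces so that each product of pieces lies in a neighborhood from Definition 3. Fix one product, and split its queries into $\tau^{-O(1)}$ cells of diameter at most $\tau^{1/\gamma}$.

Any finite family of vectors from one cell lies, up to signs, within $O(\tau)$ of a subspace of dimension $O(1)$. So for a large constant $C$, a $C\tau$-separated family has size $\tau^{-O(1)}$. A maximal such family gives the cover. $\square$

### 2.3. Algorithms

Given multipliers, say that $p$ is *dominated* by $q_1,\dots,q_{m-1}$ if

$$\lambda_pg(p,\theta)\le2\max_j\lambda_{q_j}g(q_j,\theta)\quad\text{for all }\theta.$$

Let $g$ have bounded entropy, and put $m=8^D+1$. Then among any $m$ points, one is dominated by the others. Otherwise, for each $i$, the set $\mathcal V$ would contain a vector whose $i$-th coordinate is $1$ and whose other coordinates are below $1/2$. No two of these vectors fit in a ball of radius $1/4$.

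A domination test involves only $m$ points. We count these tests and do not analyze their bit complexity.

---

**Algorithm 1:** SAMPLE$(P,g,\varepsilon,\delta)$

**Input:** A multiset $P$, a cost $g$ of bounded entropy, and $\varepsilon,\delta\in(0,1)$.
**Output:** A weighted subset of $P$.

1. Set $s(p):=1$ for all $p$. Throughout, $T=\sum_ps(p)$ and $\lambda_p=1/s(p)$.
2. While $T>16m^2$: draw $\Theta(m\log(n/\delta))$ tuples of $m-1$ independent points from the distribution $s/T$. Halve $s(p)$ for every $p$ that is dominated by at least a $1/(3m)$ fraction of the tuples.
3. Draw $\ell=\Theta(\varepsilon^{-2}\log(2/\delta))$ independent points from $s/T$. Return them with weights $T/(\ell s(p))$.

---

**Algorithm 2:** FREERADIUSCORESET$(P,\varepsilon,\delta)$

**Input:** A multiset $P\subset\mathbb R^d$, and $\varepsilon,\delta\in(0,1)$.
**Output:** A weighted subset of $P$.

1. Among $\Theta(\log(2/\delta))$ random input points, choose $o$ minimizing $R=\frac1n\sum_p\|p-o\|$. If $R=0$, return $o$ with weight $n$.
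2. Put $R_j=2^jR$. Split $P$ into rings $P_0,\dots,P_{\lceil\log_2n\rceil}$, assigning $p$ to the first $j$ with $\|p-o\|\le R_j$.
3. On $P_j$, use the cost $g_j(p,S)=\operatorname{dist}(p,S)+R_j\mathbf 1[r<R_j/44]$, together with one extra query of constant cost $1$.
4. Return the union over the rings of SAMPLE$(P_j,g_j,\varepsilon/49,\delta/(6\log_2n))$.

---

#### 2.3.1. Overview of the Algorithms

Algorithm 1 maintains upper bounds $s(p)$ on the largest share of the cost that $p$ can carry, and lowers them until their sum is constant. For a fixed radius it is applied directly to $\operatorname{dist}(p,S)$. For a free radius, Algorithm 2 applies it to each ring and accepts an additive error on copies much smaller than that ring.

### 2.4. Analysis

**Lemma 2.** *With probability at least $1-\delta$, Algorithm 1 makes $O(n\log^2(n/\delta))$ domination tests and preserves $\sum_pg(p,\theta)$ within a factor $1\pm\varepsilon$ for all $\theta$.*

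**Proof.** Write $c(\theta)=\sum_pg(p,\theta)$. We show that $g(p,\theta)\le s(p)c(\theta)$ holds throughout.

Let $\pi(p)$ be the probability that a random tuple dominates $p$. By symmetry among $m$ independent points, the mean of $\pi$ under $s/T$ is at least $1/m$. So the points with $\pi(p)\ge1/(2m)$ have mass at least $1/(2m)$.

By Chernoff's bound, with probability $1-\delta/2$, each of the first $O(m\log n)$ rounds halves all of these points and none with $\pi(p)<1/(4m)$. Then $T$ shrinks by a factor $1-1/(4m)$ per round, which bounds the number of tests. For a halved point, averaging the domination inequality gives

$$\pi(p)\frac{g(p,\theta)}{s(p)}\le\frac{2m\,c(\theta)}T.$$

Hence $g(p,\theta)\le(8m^2/T)s(p)c(\theta)\le\frac12s(p)c(\theta)$, as required.

At the end $T\le16m^2$. For $c(\theta)>0$, the function $p\mapsto g(p,\theta)/(s(p)c(\theta))$ belongs to $\mathcal V(P,1/s)$ and has mean $1/T$. For $[0,1]$-valued functions with the covering bounds of Definition 2, the empirical means of $\ell$ samples are uniformly within $O(\sqrt{\log(2/\delta)/\ell})$ of the true means, with probability $1-\delta/2$ [19]. Our choice of $\ell$ makes this at most $\varepsilon/T$. Queries of cost zero are preserved exactly. $\square$

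The remaining task is to verify the following condition.

> **(∗)** For every $b\ge1$, the function $g_K$ has bounded entropy on $\|p\|\le b$, $\ 0<\sigma\le b$, $\ A\in\mathcal O$, $\ \|y\|\le b$.

**Proposition 1.** *A shape that satisfies $(*)$ is compressible.*

**Proof.**

**Fixed radius:** We show that $\operatorname{dist}(p,x+AK)$ has bounded entropy on all of $\mathbb R^d$. Lemma 2 then applies. Given $(P,\lambda)$, translate and normalize so that the largest multiplier is $1$ and belongs to the point $0$.

Consider first $\|x\|\le2$. Points with $\|p\|\le4$ are handled by $(*)$. The other points have distance at least $1$ from $S$, so rounding $(x,A)$ to a $\tau$-net changes their distances by a factor $1+O(\tau)$.

Now let $\|x\|>2$. Put $\rho=\max(1,\max_p\lambda_p\|p\|)$ and $Q=\max_p\lambda_p\operatorname{dist}(p,S)$. Then $Q\ge\|x\|-1\ge\max(1,\|x\|/2)$, and $\rho\le Q+\|x\|+1\le4Q$.

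- If $\|x\|\le\rho/\tau$, round $x$ to a $\tau\rho$-net and $A$ to a $\tau$-net. Every coordinate changes by $O(\tau Q)$.
- Otherwise $\lambda_p|\operatorname{dist}(p,S)-\operatorname{dist}(0,S)|\le\rho\le2\tau Q$, so the normalized vector is within $2\tau$ of the line spanned by $\lambda$.

**Entropy of a ring:** Translate and rescale so that $o=0$ and $R_j=1$. Queries with $r\ge1/44$ and $\|y\|\le46$ are handled by $(*)$. Two families remain: $g_j$ with $r<1/44$ and parameter $(x,rA)$, and $g_K$ with $\sigma\le44$, $\|y\|>46$ and parameter $(y,\sigma A)$.

In both families the cost is at least $1$, is at least a constant times the norm of the parameter, and is $O(1)$-Lipschitz in the point and the parameter. For parameters of norm at most $1/\tau$, use a $\tau$-net. For larger ones, the cost is constant in $p$ up to a factor $1+O(\tau)$. Thus $g_j$ has bounded entropy.

**Accuracy:** Let $R^*=\min_x\frac1n\sum_p\|p-x\|$. A random input point gives $\mathbb E R\le2R^*$, so Step 1 achieves $R\le4R^*$ with probability $1-\delta/2$.

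Fix $S$, and call $j$ *large* if $R_j>44r$. Each ring preserves both $g_j$ and its own total weight. So the total error is at most

$$\frac\varepsilon{49}\Big(\operatorname{cost}(P,S)+2\sum_{j\text{ large}}|P_j|R_j\Big).$$

It suffices to bound the last sum by $24\operatorname{cost}(P,S)$. Put $\kappa=\operatorname{cost}(P,S)/n$. The sum is at most $3nR$, which settles the case $\kappa\ge R/8$.

If $\kappa<R/8$, then $R/4\le R^*\le\kappa+r$ gives $r>R/8>\kappa$. Therefore $\|o-x\|\le R+\kappa+r<10r$, and $S$ lies within distance $11r$ of $o$. A large index has $j\ge1$, so each point of $P_j$ has distance at least $R_j/2-11r\ge R_j/4$ from $S$. The sum is then at most $4\operatorname{cost}(P,S)$.

**Coreset's size and running time:** Lemma 2 with $\delta=1/2$ shows that each ring has a suitable subset of size $O(\varepsilon^{-2})$. This proves compressibility. Algorithm 2 itself succeeds with probability $1-\delta$, makes $O(n\log^2(n/\delta))$ tests, and returns $O(\varepsilon^{-2}\log n\cdot\log(6\log_2n/\delta))$ points. $\square$

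## 3. Results

### 3.1. Shapes of Finite Type

The Lie algebra $\mathfrak g$ of $G$ consists of the vector fields $x\mapsto cx+Bx+b$. Here $B=0$ without rotations, and $B$ is skew-symmetric with rotations. For $a\in K$ and small $x\in\mathbb R^d$, $v\in\mathfrak g$, put

$$F_a(x,v)=\varphi(a+\exp(v)x).$$

**Definition 4.** An *$L$-biclique* at $a$ is a pair of ideals $I\subset\mathbb C[[x]]$ and $J\subset\mathbb C[[v]]$, each of codimension $L$ as a vector subspace, such that the Taylor expansion of $F_a$ lies in the ideal generated by $I$ and $J$. A shape has *type $L$* if it is of class $C^{2L+2}$ and has no $L$-biclique at any point.

A biclique is the infinitesimal form of $L$ points that all lie on $L$ different copies. An ideal of codimension $L$ contains all monomials of degree $L$, so only derivatives of order at most $2L$ matter. The definition is unchanged if $\varphi$ is replaced by another defining function of $K$.

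We use Kergin interpolation [20]. A $C^j$ function $\psi$ on a ball of radius at most $1$ about $0$ agrees, at any $j+1$ points, with a polynomial of degree at most $j$ whose coefficients are $O(\|\psi\|_{C^j})$. This polynomial is linear in $\psi$, and it tends to the Taylor polynomial at $0$ as the points tend to $0$.

Let $Y$ be a finite set of at least $L$ points in such a ball, with multipliers $\lambda_y$. Write $\|\psi\|_\lambda=\max_y\lambda_y|\psi(y)|$. Let $\Delta_j$ be the largest absolute value of a $j\times j$ minor of $(\lambda_yy^\alpha)_{y\in Y,\,|\alpha|\le L}$, with $\Delta_0=1$, and $\Delta_j=0$ if there is no such minor. By polynomial interpolation, $\Delta_L>0$.

Choose rows $Y_0$ and columns $\Sigma$ that attain $\Delta_L$. Let $\Pi\psi=\sum_{\alpha\in\Sigma}a_\alpha(\psi)y^\alpha$ interpolate $\psi$ on $Y_0$, and put $c=\Delta_L/\Delta_{L-1}$.

**Lemma 3.** *With constants depending only on $L$ and the dimension:*

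*(i) $|a_\alpha(\psi)|\lesssim\|\psi\|_{C^L}$ and $c\,|a_\alpha(\psi)|\lesssim\|\psi\|_\lambda$.*

*(ii) $\|\psi-\Pi\psi\|_\lambda\lesssim c\,\|\psi\|_{C^L}$.*

*(iii) Consider a sequence of such sets, indexed by $\nu$, whose points tend to $0$. Along a subsequence, $\Sigma$ is constant and there are linear functionals $\bar a_\alpha$ of the Taylor coefficients of degree less than $L$ such that $a_\alpha^{(\nu)}(\psi_\nu)\to\bar a_\alpha(\psi)$ whenever $\psi_\nu\to\psi$ in $C^L$. Their common kernel in $\mathbb R[[y]]$ is an ideal of codimension $L$.*

**Proof.** (i) By Cramer's rule, $|a_\alpha(\psi)|$ is $\Delta_L^{-1}$ times the absolute value of the chosen minor with column $\alpha$ replaced by $(\lambda_y\psi(y))$. Thus $|a_\alpha(y^\beta)|\le1$ for $|\beta|\le L$, and Kergin interpolation gives the first bound. Expanding along the replaced column gives the second.

(ii) For $y\notin Y_0$, the number $\lambda_y(\psi-\Pi\psi)(y)$ is $\pm\Delta_L^{-1}$ times the determinant with rows $Y_0\cup\{y\}$ and columns $\Sigma$ and $\psi$. By Kergin interpolation it is $O(\|\psi\|_{C^L}\Delta_{L+1}/\Delta_L)$.

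Take a submatrix of bounded size that contains minors attaining $\Delta_{L-1}$, $\Delta_L$ and $\Delta_{L+1}$. Each of these numbers $\Delta_j$ is comparable to the product of the $j$ largest singular values of that submatrix. Hence $\Delta_{L+1}/\Delta_L\lesssim c$.

(iii) Pass to a subsequence on which $\Sigma$ is constant and the numbers $a_\alpha^{(\nu)}(y^\beta)$, $|\beta|<L$, converge. Kergin interpolation on $Y_0$ gives the stated convergence. For $\alpha,\beta\in\Sigma$, the numbers $\bar a_\alpha(y^\beta)$ form the identity matrix, so the kernel has codimension $L$.

If a polynomial $\psi$ is in the kernel, then $y_i(\psi-\Pi^{(\nu)}\psi)$ vanishes on $Y_0$ and tends to $y_i\psi$. So $y_i\psi$ is in the kernel too. The kernel also contains all series of order at least $L$, and is therefore an ideal. $\square$

**Proposition 2.** *Every shape of type $L$ satisfies $(*)$.*

**Proof.**

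**Step 1: $F=F_a$ has low rank at the origin.** Consider a scaled matrix $(\lambda_x\mu_vF(x,v))$. If it has fewer than $L$ distinct points or queries, its rank is less than $L$. Otherwise apply Lemma 3 to the queries, obtaining $\Pi,a_\alpha,c$, and to the points, obtaining $\Pi',a'_\beta,c'$.

In a small enough neighborhood, $\max_{\alpha,\beta}|a'_\beta a_\alpha F|$ is bounded below by a positive constant. If not, take a sequence of counterexamples shrinking to the origin, and apply (iii) on both sides. The functions $x\mapsto a_\alpha(F(x,\cdot))$ converge pointwise and are bounded in $C^{L+1}$ by (i), so they converge in $C^L$. We obtain $\bar a'_\beta\bar a_\alpha F=0$ for all $\alpha,\beta$. The two limit ideals, complexified, then form an $L$-biclique, a contradiction.

The entries of the matrix are at most $1$ in absolute value. Applying the second bound of (i) in each variable therefore gives

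$$cc'\lesssim1.\tag{2}$$

For any function $H(x,v)$ of class $C^{2L}$, applying (ii) in each variable and using (2) gives

$$\lambda_x\mu_v\,\big|(1-\Pi')(1-\Pi)H(x,v)\big|\lesssim\|H\|_{C^{2L}}.\tag{3}$$

The matrix of $H-(1-\Pi')(1-\Pi)H$ has rank at most $2L$.

Fix one query $v^0$ and write $F(x,v)=F(x,v^0)+\sum_i(v_i-v_i^0)H_i(x,v)$, with $\|H_i\|_{C^{2L}}\lesssim1$. Suppose the queries have diameter at most $\eta$. Then (3), applied to each $H_i$, shows that the scaled matrix is within $O(\eta)$ of a matrix of rank at most $1+2L\dim\mathfrak g$.

**Step 2: comparable radii.** Near a pair $(p_0,\theta_0)$ with $\theta_0p_0=a\in K$, use the coordinates defined by $x=\theta_0p-a$ and $\theta p=a+\exp(v)x$. In these coordinates $g_K=|F_a|$. At all other pairs, $g_K$ is positive and Lipschitz.

By Lemma 1, $g_K$ has bounded entropy for bounded $p,y$ and $\sigma\in[1/2,1]$. Replacing $p$ by $\sigma_0p$ gives the same conclusion for $\sigma\in[\sigma_0/2,\sigma_0]$, uniformly in $0<\sigma_0\le b$.

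**Step 3: large radii.** Fix $(P,\lambda)$. We may assume that $P$ has at least $L$ distinct points. Apply Lemma 3 to $\sigma P$. An $L\times L$ minor whose monomials have total degree $e\le L^2$ is $\sigma^e$ times a constant. Let $D_e$ be the largest absolute value of these constants.

Call $\sigma$ *$\Lambda$-exceptional* if, for some $e\ne e'$, the numbers $\sigma^eD_e$ and $\sigma^{e'}D_{e'}$ are nonzero and within a factor $\Lambda$ of each other. The exceptional values form $O(1)$ intervals, each with endpoints in ratio at most $\Lambda^2$.

We claim that there is a $\Lambda$, independent of $(P,\lambda)$, with the following property. If $\sigma\le1/\Lambda$ is not exceptional, $\operatorname{dist}(y,K)\le1/\Lambda$ and $A\in\mathcal O$, then $\psi(x)=\varphi(y+Ax)$ satisfies $\max_\alpha|a_\alpha(\psi)|\ge1/\Lambda$.

Suppose not. Take counterexamples with $\Lambda\to\infty$, $y\to a\in K$ and $A\to A_0$. For $|\beta|\le L$ with $|\beta|\ne|\alpha|$, the number $a_\alpha(x^\beta)$ is a minor divided by a maximal minor of a different degree. So its absolute value is at most $1/\Lambda$. The limit ideal in (iii) is therefore homogeneous, and it contains $\varphi(a+A_0x)$.

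After a rotation, $\varphi(a+x)$ lies in a homogeneous ideal $I$ of codimension $L$. So does $\varphi(a+e^tx)$ for every $t$. Let $J$ consist of the series that vanish to order at least $L$ along the line of dilations in $\mathfrak g$. Then $(I,J)$ is an $L$-biclique. This contradiction proves the claim.

In the situation of the claim, (i) gives $c\lesssim\|\psi\|_\lambda$. Write $\psi=\psi(0)+\sum_ix_i\psi_i$, with $\|\psi_i\|_{C^L}\lesssim1$. On $\sigma P$ we have $|x_i|\lesssim\sigma$, so (ii) gives

$$\Big\|\psi-\psi(0)-\sum_ix_i\Pi\psi_i\Big\|_\lambda\lesssim\sigma c\lesssim\sigma\|\psi\|_\lambda.$$

Thus the corresponding vectors of $\mathcal V(P,\lambda)$ lie, up to signs, within $O(\sigma)$ of the fixed subspace $\{(\lambda_p\pi(p))_p:\deg\pi\le L+1\}$. The same holds for small $\sigma$ when $\operatorname{dist}(y,K)>1/\Lambda$, since then $g_K=(1+O(\sigma))\operatorname{dist}(y,K)$.

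For small $\tau$, this handles every non-exceptional $\sigma\le\tau$. The other values of $\sigma$ lie in $O(\log(2/\tau))$ intervals of ratio $2$, each of which is handled by Step 2. $\square$

### 3.2. Generic Shapes

Assume the hypothesis of Theorem 1. Over any field extending $\mathbb C$, the zero set of a nonzero vector field in $\mathfrak g$ then has dimension at most one.

This is clear without rotations and for $d=2$. For $d=3$, a vector field vanishing on a plane has $\operatorname{rank}(cI+B)\le1$. Its symmetric part $cI$ then has rank at most $2$, so $c=0$. Skew-symmetric matrices have even rank, so $B=0$, and hence $b=0$.

Definition 4 also makes sense for a formal graph $y_d=h(y_1,\dots,y_{d-1})$ over $\mathbb C$ with $h(0)=0$. There we use $\varphi=y_d-h$ and $a=0$.

**Lemma 4.** *Suppose that, for some $k$, the coefficients of $h$ of degree above $k$ are algebraically independent over the field generated by the other coefficients. Then, for some $L$, the graph of $h$ has no $L$-biclique.*

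**Proof.** Suppose it has a biclique $(I_L,J_L)$ for every $L$. By Nakayama's lemma, $I_L+(x)^j$ has codimension at least $j$ when $L\ge j$.

Let $\Omega$ be a nonprincipal ultrapower of $\mathbb C$, which is an algebraically closed field. For each $j$, take the ultraproduct of the ideals $I_L$ modulo $(x)^j$, and then take the inverse limit over $j$. This gives an ideal $I\subset\Omega[[x]]$ of infinite codimension. Construct $J\subset\Omega[[v]]$ in the same way. Then $F_0\in(I,J)$ modulo terms of arbitrarily high order.

The ring $\Omega[[x]]/I$ has a one-dimensional integral quotient, whose normalization is $\Omega[[s]]$. So $I$ vanishes on a nonzero formal arc $p(s)$ with $p(0)=0$. Likewise, $J$ vanishes on a nonzero arc $v(t)=t^q\xi+\cdots$, with $q\ge1$ and $\xi\ne0$. Hence

$$\psi(s,t)=\exp(v(t))p(s)=p(s)+t^q\xi(p(s))+O(t^{q+1})$$

satisfies

$$\psi_d=h(\psi_1,\dots,\psi_{d-1}).\tag{4}$$

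**Case 1: $\xi(p(s))$ is not parallel to $p'(s)$.** Then the Jacobian of $\psi$ has rank two. By (4), two of the first $d-1$ coordinates, say $\psi_1$ and $\psi_2$, have a Jacobian determinant of finite order $e$.

By the chain rule and Cramer's rule, replacing a polynomial $\pi(y_1,y_2)$ by a partial derivative lowers the order of $\pi(\psi_1,\psi_2)$ by at most $e+1$. So if $\pi\ne0$ has degree at most $j$, this order is at most $(e+1)j$.

Read (4) up to order $(e+1)j$ as a linear system for the coefficients in $h$ of the monomials $y_1^{i_1}y_2^{i_2}$ with $i_1+i_2\le j$. We have just shown that its solution is unique. These coefficients therefore lie in the field generated by the remaining coefficients of $h$ and $O(j)$ coefficients of $p$ and $v$. But at least $j^2/2-O(1)$ of them are algebraically independent over the remaining coefficients of $h$. This is impossible for large $j$.

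**Case 2: $\xi(p(s))$ is parallel to $p'(s)$.** By (4) at $t=0$, one of the first $d-1$ coordinates of $p$ is nonzero. After reparametrizing, we may assume $p_1=s^e$. We claim that the coefficients of $p$ generate a field of finite transcendence degree.

If $\xi(p(s))=0$, the arc lies on a line, and the claim is clear. Otherwise $\xi_1(p)\ne0$ and

$$p'=es^{e-1}\,\xi(p)/\xi_1(p).$$

Let $\partial$ be a derivation of $\Omega$ that kills the coefficients of $\xi$, and apply it coefficientwise. Then $\partial p$ solves the linearization of this differential equation. That linear system does not depend on $\partial$, and its solutions in $\Omega((s))^d$ form an $\Omega$-space of dimension at most $d$. If $d+1$ coefficients of $p$ were algebraically independent over the coefficients of $\xi$, the derivations dual to them would give $d+1$ independent solutions. This proves the claim.

Now compare the coefficients of $s^{ej}$ in (4) at $t=0$. For every $j$, the coefficient of $y_1^j$ in $h$ lies in the field generated by the coefficients of $p$ and by the coefficients in $h$ of the monomials that are not powers of $y_1$. This contradicts algebraic independence. $\square$

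**Proof of Theorem 1.** Let $\mathcal B_L$ be the set of complex Taylor polynomials $h$ of degree at most $2L$ whose graphs have an $L$-biclique. Ideals of codimension $L$ form a closed subvariety of a Grassmannian, which is projective. Hence $\mathcal B_L$ is a closed algebraic set. Every ideal of codimension $L+1$ lies in one of codimension $L$, so $\mathcal B_{L+1}$ projects into $\mathcal B_L$.

Choose a point in each irreducible component of $\mathcal B_L$, and extend it to a series as in Lemma 4. For some $L'>L$, none of these finitely many series has an $L'$-biclique. So $\mathcal B_{L'}$ meets the preimage of each component in a proper closed subset, and its codimension exceeds that of $\mathcal B_L$. Repeating this, we find $L$ such that $\mathcal B_L$ is empty or has codimension at least $d$. The same then holds for its real points.

Near each point, an embedded hypersurface is a graph over a coordinate hyperplane. In such a chart, the $2L$-jet of the embedding corresponds diffeomorphically to its base point, the jet of its projection, and the jet of $h$. Hence the jets with an $L$-biclique form a closed, locally semialgebraic subset of the jets of immersions, of codimension at least $d>\dim N$.

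By Thom's jet transversality theorem [21], applied to the strata of this set, a dense set of embeddings avoids it. Avoiding it is an open condition, because $N$ is compact. Put $k_0=2L+2$. The images of these embeddings have type $L$, and they are compressible by Propositions 1 and 2. $\square$

### 3.3. Quasianalytic Shapes

Special shapes may have bicliques of every length. The sphere with rotations is an example. For such shapes we use a uniform form of Hilbert's basis theorem.

Let $\mathbb K\supset\mathbb R$ be a field that is complete under a non-Archimedean absolute value $|\cdot|_*$ equal to $1$ on nonzero reals. Put $V=\{a:|a|_*\le1\}$ and $\mathfrak m=\{a:|a|_*<1\}$.

**Lemma 5.** *For every $F\in\mathbb R[[w,x]]$ there is an integer $N$ with the following property. Every finite family of series $\lambda F(\omega,x)$, with $\lambda\in\mathbb K$ and the coordinates of $\omega$ in $\mathfrak m$, has at most $N$ members such that every member is a $V[[x]]$-linear combination of them.*

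**Proof.** A *parameter ring* is a ring $\mathcal A=\mathbb R[u][[w]]$ in finitely many variables. It is Noetherian. Substituting elements of $V$ for $u$ and of $\mathfrak m$ for $w$ defines a homomorphism $\mathcal A[[x]]\to V[[x]]$. We call the image of a series a *value* of that series. Parameter rings are combined by joining their variables.

Give the variables $x_i$ positive, rationally independent weights, and order the exponents by weight. Call $H\in\mathcal A[[x]]$ *monic with exponent $\beta$* if $H|_{w=0}$ is $x^\beta$ plus terms of larger weight. We need two operations.

*Division.* Let $H_1,\dots,H_k$ be monic with exponents $\beta_i$, and let $E$ be the monomial ideal generated by the $x^{\beta_i}$. Every $\Phi\in\mathcal A[[x]]$ can be written as $\sum_iQ_iH_i+R$, where no $x$-monomial of $R$ lies in $E$.

To see this, give each $w_j$ a weight larger than those of all $x^{\beta_i}$. Replacing $x^{\beta_i}$ by $x^{\beta_i}-H_i$ then raises weights by at least a fixed positive amount. So repeated replacement converges formally.

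*Normalization.* Let $R=\sum_\alpha a_\alpha x^\alpha$. Its coefficients generate the same ideal of $\mathcal A$ as those up to some weight $W$. Let $\Sigma$ be the finite set of exponents of weight at most $W$ with $a_\alpha\ne0$. Then

$$R=\sum_{\alpha\in\Sigma}a_\alpha e_\alpha,\qquad e_\alpha=x^\alpha+(\text{terms of }x\text{-weight}>W)\in\mathcal A[[x]].\tag{5}$$

We now prove the following statement.

> For all monic $H_1,\dots,H_k$ and every $\Phi$, there is an $N$ such that, given any values of the $H_i$ at a common substitution, every finite family of values of $\Phi$ lies in the ideal generated by those values and at most $N$ members of the family.

Monomial ideals satisfy the ascending chain condition. So we may assume the statement whenever the exponents generate an ideal strictly larger than $E$.

Put $\Phi$ and the $H_i$ on disjoint parameter variables, divide, and write the remainder as in (5). Modulo the given values of the $H_i$, the family becomes a family of values $R_1,\dots,R_\ell$ of $R$. If all of them are zero, we are done.

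Otherwise consider the values of all $a_\alpha$, $\alpha\in\Sigma$, over all members, and choose a member $R_1$ at which their largest absolute value is attained. Let $\beta$ be the least exponent attaining it for $R_1$, and let $a\in V$ be that value of $a_\beta$. With new variables $u'$ and $w'$, every $R_j/a$ is a value of $\Phi'=\sum_\alpha u'_\alpha e_\alpha$. Moreover, $R_1/a$ is a value of

$$H_{k+1}=\sum_{\alpha<\beta}w'_\alpha e_\alpha+e_\beta+\sum_{\alpha>\beta}u'_\alpha e_\alpha.$$

This series is monic with exponent $\beta$, and $x^\beta\notin E$. Apply the induction hypothesis to $H_1,\dots,H_{k+1}$ and $\Phi'$, obtaining a bound $N_\beta$, and multiply the resulting relations by $a$. This proves the statement with $N=1+\max_{\beta\in\Sigma}N_\beta$.

Finally, write $F$ as in (5). Divide the given family by the largest of the numbers $\lambda a_\alpha(\omega)$, unless all of them vanish. The members become values of $\sum_\alpha u_\alpha e_\alpha$, and the statement with $k=0$ applies. $\square$

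Now let $C^M$ be quasianalytic. Call a set or function *definable* if it is first-order definable over the real field from restrictions of $C^M$ functions to compact boxes. Rolin, Speissegger and Wilkie [22] proved that this structure is o-minimal and polynomially bounded. We use two consequences.

- A definable family of nonempty sets has a definable choice function [23].
- A definable function of $t>0$ either vanishes for all small $t$, or is asymptotic to $ct^\gamma$ as $t\to0$, for some real $c\ne0$ and $\gamma$ [24].

**Proposition 3.** *A definable $C^\infty$ function $f(p,\theta)$ on an open set has low rank at every point.*

**Proof.** Let the point be the origin, and let $F$ be the Taylor series of $f$. Germs of definable functions at $t=0^+$ form a field. Setting $|a|_*=e^{-\gamma}$ when $a\sim ct^\gamma$ defines a non-Archimedean absolute value on it. Let $\mathbb K$ be the completion, take $N\ge1$ from Lemma 5, and put $\ell=N+1$.

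We claim that, near the origin, every $\ell\times\ell$ scaled matrix $W$ satisfies $|\det W|\le\eta^{1/2}$, where $\eta$ is the diameter of its queries.

If not, there is a counterexample within distance $t$ of the origin for every small $t$. Choose its data $p_i,\theta_j,\lambda_i,\mu_j$ definably in $t$, and regard them as elements of $\mathbb K$. The coordinates of $p_i$ and $\theta_j$ lie in $\mathfrak m$. The Taylor remainder of order $k$ at $(p_i,\theta_j)$ is $O(t^{k+1})$ for every $k$. So in $\mathbb K$ we have

$$W_{ij}=\lambda_i\mu_jF(p_i,\theta_j)\in V.$$

By Lemma 5, there are an index $i$ and series $q_k\in V[[x]]$ such that $W_{ij}=\sum_{k\ne i}q_k(\theta_j)W_{kj}$ for all $j$. From row $i$, subtract $q_k(\theta_1)$ times row $k$, for each $k\ne i$. Since $|q_k(\theta_j)-q_k(\theta_1)|_*\le|\eta|_*$, we obtain $|\det W|_*\le|\eta|_*$.

On the other hand, the choice of $W$ gives $|\det W|_*\ge|\eta|_*^{1/2}$. Here $|\eta|_*<1$, and $\eta\ne0$ because $\det W\ne0$. This contradiction proves the claim.

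Now take any scaled matrix near the origin whose queries have diameter at most $\eta$. Let $\Delta_j$ be its largest absolute $j\times j$ minor. We have $\Delta_0=1$ and $\Delta_\ell\le\eta^{1/2}$, so there is a first $j<\ell$ with $\Delta_{j+1}\le\eta^{1/(2\ell)}\Delta_j$. The Schur complement of a maximal $j\times j$ minor has entries at most $\Delta_{j+1}/\Delta_j$ in absolute value. Thus the matrix is within $\eta^{1/(2\ell)}$ of a matrix of rank $j$. $\square$

**Proof of Theorem 2(a).** By compactness, $K$ is definable. Its signed distance is therefore definable and smooth near $K$. Apply Proposition 3 to $\varphi(Bp+y)$, where the query $(B,y)$ includes an arbitrary, possibly singular, matrix $B$. Away from $K$, the distance is positive and Lipschitz.

By Lemma 1, $\operatorname{dist}(Bp+y,K)$ has bounded entropy on compact sets. This includes $(*)$, so Proposition 1 applies. $\square$

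### 3.4. Lower Bounds

**Proof of Theorem 2(b).** We use the following construction [25, Theorem 1.3.5]. For summable $a_0\ge a_1\ge\dots>0$, there is a smooth $u\ge0$ of integral $1$, supported in $[0,\sum_ja_j]$, with $|u^{(k)}|\le2^k/(a_0\cdots a_k)$.

Take $a_0=\eta$ and $a_j=\min(\eta,M_{j-1}/M_j)$. Since the class is not quasianalytic, $\sum_ja_j\to0$ as $\eta\to0$. Only finitely many terms are truncated, so $|u^{(k)}|\le C_\eta2^kM_k$.

By log-convexity, $\prod_iM_{\alpha_i}\le M_{|\alpha|}$. Taking products, translates and small multiples therefore gives nonnegative *bumps* on $\mathbb R^d$. A bump can be made positive at any prescribed point, with arbitrarily small support and with $|\partial^\alpha u|\le2^{|\alpha|}M_{|\alpha|}$.

Choose a shape $K_0=\{\varphi_0=0\}$ of class $C^M$ that contains an injective arc $\gamma(t)=T_t\gamma(0)$, $|t|\le1$, of a one-parameter group of allowed rigid motions.

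- With rotations, use the sphere and a great circle.
- Without rotations, use $\varphi_0=\beta(y_1)+y_2^2+\dots+y_d^2-1$ and translations along the first axis. Here $\beta$ is even, convex and zero on $[-1,1]$, and $\beta''$ is a sum of two bumps.

For $n\ge2$, put $t_n=2^{-n}$ and $w_n=2^{-n}/(4n)$. Mark the points $\gamma(t_n+jw_n)$ with $|j|<n$. Over all $n$, these points are distinct, and each is isolated from the others. Let $u_n$ be a bump that is positive at $\gamma(t_n)$ and zero at all other marked points. Put

$$K=\Big\{\varphi_0+\epsilon_0\sum_{n\ge2}2^{-n}u_n=0\Big\}.$$

For small $\epsilon_0>0$, this is a shape of class $C^M$, arbitrarily $C^\infty$-close to $K_0$. If $K_0$ is the sphere, then $K$ is convex. The shape contains all marked points except the points $\gamma(t_n)$.

Let $P=\{\gamma(t_n+jw_n):0\le j<n\}$. For $0\le i<n$, the copy $T_{iw_n}K$ contains every point of $P$ except the one with $j=i$. A subset that omits this point gives the copy cost zero, although its true cost is positive. $\square$

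**Proof of Theorem 3.** Translate $K$ so that it touches an enclosing sphere at $0$, and let $e$ be a unit tangent vector there. Then $\operatorname{dist}(te,K)$ is comparable to $\min(t^2,t)$ for all $t>0$. The upper bound follows from tangency and $0\in K$. The lower bound follows from the enclosing sphere.

Fix a large integer $B$. For $j=1,\dots,k$, place $B^{3(k-j)}$ points at $B^{2j}e$. The contribution of location $j$ to the cost of the copy $B^{2i}K$ is comparable to $B^{3k-i}B^{-|j-i|}$, with constants independent of $B$. So for large $B$, location $i$ carries more than $3/4$ of this cost.

It follows that a $\frac12$-coreset gives each location at most twice its original weight. If it omitted location $i$, it would retain less than half of the cost of $B^{2i}K$. Hence it has at least $k$ points, while the input has at most $B^{3k}$. $\square$

## 4. Example System: Tracking a Falling Body

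The system in [1] fits a circle separately in each laser frame. For a quasianalytic body, one coreset can summarize all frames together.

Let the body occupy $S(\theta,t)=x(\theta,t)+A(\theta,t)K$ at time $t$, where $\theta$ lists the unknown initial conditions and physical constants. Assume that $x$ and the rotation $A$ are analytic near a fixed compact set of parameters and times. A spinning rigid body falling under gravity and linear drag, between impacts, is an example.

**Corollary 1.** *Let $K$ belong to a quasianalytic class $C^M$. Every finite multiset of measurements $(p,t)$ from a fixed compact region has a weighted subset of size $O(\varepsilon^{-2})$ that preserves $\sum\operatorname{dist}(p,S(\theta,t))$ within a factor $1\pm\varepsilon$ for all $\theta$. The constant depends on the shape, the law of motion and the region. It does not depend on the number of frames or points.*

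**Proof.** Analytic functions belong to $C^M$, since $M_j\ge j!$. Hence $\varphi\big(A(\theta,t)^{\mathsf T}(p-x(\theta,t))\big)$ is smooth and definable near each of its zeros. Elsewhere the distance is positive and Lipschitz. Apply Proposition 3 and Lemmas 1 and 2. $\square$

## 5. Conclusions

Small coresets for shape fitting do not require an algebraic equation. They exist for generic smooth shapes in the settings of Theorem 1, and quasianalyticity is exactly the condition under which a Denjoy–Carleman class has no exceptions. For a free radius and constant $\varepsilon\le1/2$, the optimal size for all these compressible shapes is $\Theta(\log n)$.

Three questions remain open. First, our constants come from compactness and Noetherian arguments, so practical use needs explicit bounds and an efficient domination test. Second, we have not proved Theorem 1 with rotations for $d\ge4$, where rotations about a flat of codimension two create bicliques on every shape. Third, we do not determine the optimal dependence on $\varepsilon$.
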